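# Exact agent-wise convergence rates of signed median consensus under link failures and data injection attack

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far the guarantee of Yu, Chen and Kar for *consensus+innovations* with *signed innovations* can be improved. In their model, local iterates converge at rate $t^{-\delta}$, the true minimizer is the median of the local minimizers, and the network is i.i.d. and connected on average. For step-size exponents $0<\tau_2<\tau_1<1$, they obtain every almost sure convergence exponent below $\min\{\delta,\tau_1-\tau_2\}$. We show that, if each agent loses all its links with positive probability, then the exact exponent of agent $n$, in the worst case over local iterates, is $\min\{\delta,\theta_n\}$. The number $\theta_n$ is computed by an iterated *divisible sandpile* on the mean network. Its possible values are precisely $\tau_1-\tau_2/2$, $\tau_1-\tau_2+j(1-\tau_2)$ and $\tau_1-j(1-\tau_2)$, for integers $j\ge0$ with $j(1-\tau_2)<\tau_2/2$. Every nonzero attack forces $\theta_n=\tau_1-\tau_2$ at some agent. However, an attack on $k<N/2$ of the $N$ agents leaves $\theta_n=\tau_1$ at all but at most $2k$ agents, and the bound $2k$ is attained.**

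***Index Terms*—median consensus, resilience, lower bounds, almost sure rates, divisible sandpile**

## I. Introduction

Bounding the influence of local data is a standard defense against data injection in multi-agent networks [2], [3]. Yu, Chen and Kar [1] apply it to agents that solve copies of one optimization problem, some of them corrupted. Each agent averages with its neighbors using a weight of order $t^{-\tau_2}$, and takes a step of order $t^{-\tau_1}$ toward its own local iterate. If the local iterates converge at rate $t^{-\delta}$, all agents recover the true minimizer almost surely (a.s.) with every exponent below $\min\{\delta,\tau_1-\tau_2\}$.

This guarantee is the same for every agent, attack and network. We ask where it can be improved, and by how much. The answer comes from a balance of forces. An attacked agent pushes the network with unit force, and an unattacked agent can cancel at most one unit. The excess passes to its neighbors, as sand does in a divisible sandpile.

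We make three contributions. First, when every agent is isolated with positive probability, we find the exact exponent of every agent, for all attacks and step sizes allowed in [1]. Second, without the isolation condition, we show that the exponent $\tau_1-\tau_2$ cannot be improved for the network as a whole under any nonzero attack. Yet it can be replaced by $\tau_1$ at $N-2k$ or more agents when $k<N/2$ are attacked. Third, for a one-sided attack, we show that the sandpile bounds from below the normalized disagreement of other saturating innovations and step sizes, under natural boundedness conditions.

The closest works on median and quantile consensus [1], [3], [4] prove convergence or upper bounds common to all agents. We know of no earlier matching lower bound or agent-dependent rate for this recursion. Methods of a different form, such as [5], are outside our scope. In stochastic approximation, iterates are known to approach an active constraint quickly under strict complementarity [7], and constraints can produce reflected diffusion limits [8]. Phase transitions indexed by an order of degeneracy appear in [9] for linear constraints. Here strict complementarity can fail while the equilibrium drifts, and this combination produces the hierarchy of exponents. The divisible sandpile and its least action principle are taken from Levine and Peres [6]. Lemma 2 is a standard drift argument in the spirit of [10].

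Section II states the model and Section III the results. Sections IV and V contain the proofs, and Section VI gives the extremal examples.

*Notations.* The agents are $[N]=\{1,\dots,N\}$, with $N\ge2$. At time $t$ they communicate over a simple undirected graph $G_t$ with Laplacian $L_t$. The neighbors of $n$ form the set $\Omega_n^t$, and $p_{nm}$ is the probability of link $nm$. For $x\in\mathbb R^N$, $\widehat x$ is its projection orthogonal to the all-ones vector $\mathbf 1$. We write $\mathbf 1_A$ for the indicator vector of $A$, $\|\cdot\|$ for the Euclidean norm, and $\asymp$ for equality up to positive constant factors. We set $\operatorname{sign}(0)=0$.

## II. Problem statement

The true minimizer is $\mathbf w^*\in\mathbb R^d$. Agent $n$ has a deterministic local minimizer $\mathbf w_n^*=\mathbf w^*+\Delta_n$, where $\Delta_n=0$ outside the attacked set $A\subsetneq[N]$. It computes local iterates $\mathbf w_n^t$ and keeps an estimate $\mathbf x_n^t$ of $\mathbf w^*$.

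**Assumption 1.** *In each coordinate, fewer than $N/2$ of the $\Delta_n$ are positive and fewer than $N/2$ are negative.*

**Assumption 2.** *For some $\delta>0$ and all $n$, $t^\delta\|\mathbf w_n^t-\mathbf w_n^*\|\to0$ a.s.*

**Assumption 3.** *The $L_t$ are i.i.d. with mean $\bar L$, and $\lambda_2(\bar L)>0$. Each $L_t$ is independent of the sigma algebra $\mathcal F_t$ generated by the initial estimates, the local iterates up to time $t$, and $L_0,\dots,L_{t-1}$.*

**Remark 1.** *This is the model of [1], with the independence of the current graph from the past made explicit. Assumption 1 says that $\mathbf w^*$ is the unique coordinate-wise median.*

Some of our lower bounds also use the following condition.

**Assumption 4.** *Each agent is isolated in $G_t$ with positive probability.*

**Remark 2.** *Assumption 4 holds when links fail independently with positive probabilities. It excludes static networks.*

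## III. Algorithm and main results

The algorithm of [1] is

$$\mathbf x_n^{t+1}=\mathbf x_n^t-\beta_t\sum_{m\in\Omega_n^t}(\mathbf x_n^t-\mathbf x_m^t)-\alpha_t\operatorname{sign}(\mathbf x_n^t-\mathbf w_n^t),\tag{1}$$

where $\alpha_t=\alpha_0(t+1)^{-\tau_1}$, $\beta_t=\beta_0(t+1)^{-\tau_2}$, $\alpha_0,\beta_0>0$ and $0<\tau_2<\tau_1<1$. Under Assumptions 1–3, [1, Theorem 1] gives $t^{\tau}\|\mathbf x_n^t-\mathbf w^*\|\to0$ a.s. for all $n$ and $0<\tau<\min\{\delta,\tau_1-\tau_2\}$. We use only the consequence $\mathbf x_n^t\to\mathbf w^*$.

The coordinates in (1) evolve separately, so we take $d=1$ except in Theorem 2, and write $x^t=(x_n^t)_{n\in[N]}$. Put $\sigma_n=\operatorname{sign}(\Delta_n)$ and $H=\{n:\sigma_n=0\}$. Assumption 1 becomes $|\sum_n\sigma_n|<|H|$.

**The iterated sandpile.** Start with $u^{(-1)}=\sigma$, and with capacities $K_n^{(0)}=[-1,1]$ for $n\in H$ and $K_n^{(0)}=\{0\}$ otherwise. In round $j\ge0$, find $u^{(j)},s^{(j)}\in\mathbb R^N$ such that

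$$\bar Lu^{(j)}+s^{(j)}=u^{(j-1)},\qquad s_n^{(j)}\in K_n^{(j)},\qquad u_n^{(j)}(r-s_n^{(j)})\le0\quad\forall r\in K_n^{(j)}.\tag{2}$$

Then set

$$K_n^{(j+1)}=\begin{cases}\{0\},&u_n^{(j)}\ne0,\\ \{a(r-s_n^{(j)}):a\ge0,\ r\in K_n^{(j)}\},&u_n^{(j)}=0.\end{cases}\tag{3}$$

Lemma 1 shows that (2) has a unique solution. Agent $n$ retains sand $s_n^{(j)}$ and sends $p_{nm}u_n^{(j)}$ to agent $m$, and it sends only when it is full. For $\sigma\ge0$, round 0 is a divisible sandpile with *odometer* $u^{(0)}$. Each later round pours in the preceding odometer as new sand.

Agent $n$ *topples in round $j$* if $j$ is the first round with $u_n^{(j)}\neq0$. It *absorbs in round $j$* if $j$ is the first round with $s_n^{(j)}$ in the interior of $K_n^{(j)}$. After toppling, its capacity stays $\{0\}$. After absorbing, its capacity stays $\mathbb R$ and its odometers vanish. Thus no agent does both.

Call round $j$ *early* if $j(1-\tau_2)<\tau_2/2$. An agent is *critical* if it neither topples nor absorbs in an early round. It is *sheltered* if it absorbs in round 0 and $|(L_tu^{(0)})_n|\le1$ a.s. Define

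$$\gamma_t=\frac{\alpha_t}{\beta_t},\qquad \mu_t=\frac1{t\beta_t},\qquad \nu_t=\alpha_t\sqrt{\frac{\log t}{\beta_t}},\qquad \kappa_j=\tau_1-\tau_2+j(1-\tau_2),$$

and assign each agent a rate and an exponent as follows.

| Agent $n$ | Rate $\rho_{n,t}$ | Exponent $\theta_n$ |
|---|---|---|
| topples in early round $j$ | $\gamma_t\mu_t^j$ | $\kappa_j$ |
| critical | $\nu_t$ | $\tau_1-\tau_2/2$ |
| absorbs in early round $j$, not sheltered | $\alpha_t\mu_t^{-j}\log t$ | $\tau_1-j(1-\tau_2)$ |
| sheltered | $\alpha_t$ | $\tau_1$ |

**Theorem 1.** *Under Assumptions 1–3, the iterates of (1) satisfy the following a.s., for every agent $n$.*

*(a) $|x_n^t-w^*|=O(\rho_{n,t}+t^{-\delta})$.*

*(b) If $n$ topples in an early round $j$ and $\delta>\theta_n$, then*
$$(x_n^t-w^*)/\rho_{n,t}\to u_n^{(j)}\prod_{i=0}^{j-1}\kappa_i\ne0.$$

*(c) Suppose that $n$ does not topple in an early round, $\delta>\theta_n$, and Assumption 4 holds. If $n$ is sheltered, suppose also that a.s. only finitely many ties $x_n^t=w_n^t$ occur. Then*
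$$0<\limsup_{t\to\infty}|x_n^t-w^*|/\rho_{n,t}<\infty.$$

*(d) If $\delta<\delta'<\theta_n$, the local iterates $w_m^t=w_m^*-(t+1)^{-\delta'}$, $m\in[N]$, give $\liminf_t t^{\delta'}|x_n^t-w^*|>0$.*

*Consequently, under Assumptions 1, 3 and 4, the supremum of the $\tau$ such that $t^\tau|x_n^t-w^*|\to0$ a.s. for all local iterates satisfying Assumption 2 is exactly $\min\{\delta,\theta_n\}$.*

**Remark 3.** *For the step sizes $\tau_1=0.9$, $\tau_2=0.4$ suggested in [1], the possible values of $\theta_n$ are $0.5$, $0.7$ and $0.9$. Two more values appear each time $\tau_2$ passes one of $2/3,4/5,6/7,\dots$. Section VI shows that all of them occur. For $d>1$, the exponent of an agent is the minimum over its coordinates.*

The next theorem counts the agents at which the guarantee of [1] can be improved.

**Theorem 2.** *Let Assumptions 1–3 hold, in any dimension $d$.*

*(a) If some $\Delta_n\ne0$ and $\delta>\tau_1-\tau_2$, then $t^{\tau_1-\tau_2}\max_n\|\mathbf x_n^t-\mathbf w^*\|$ converges a.s. to a positive constant.*

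*(b) If $|A|=k<N/2$, there is a set $F$ of at least $N-2k$ agents, depending only on $\bar L$ and $A$, that absorb in round 0 in every coordinate, whatever the perturbations. For $n\in F$,*
$$\|\mathbf x_n^t-\mathbf w^*\|=O(t^{-\tau_1}\log t+t^{-\delta})\quad a.s.$$

Finally, we consider other innovations and step sizes. For $|A|<N/2$, let $(u^+,s^+)$ be the round 0 solution for $\sigma=\mathbf 1_A$.

**Theorem 3.** *Let Assumption 3 hold and $|A|<N/2$. Let $\alpha_t,\beta_t$ be any positive deterministic sequences with $\sup_t\alpha_t<\infty=\sum_t\alpha_t$. Let $x^t$ be $\mathcal F_t$-adapted, with*

$$x^{t+1}=x^t-\beta_tL_tx^t-\alpha_t\psi^t,\qquad\psi^t\in[-1,1]^N.\tag{4}$$

*Suppose that a.s. $x^t$ is bounded, $\|\widehat x^t\|=O(\alpha_t/\beta_t)$, and $\psi_n^t\to-1$ for $n\in A$. Then a.s., for all $n$,*

$$\limsup_{t\to\infty}\frac{\beta_t}{\alpha_t}\Big(x_n^t-\min_m x_m^t\Big)\ge u_n^+.$$

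**Remark 4.** *The condition on $\psi^t$ says that the attack saturates the innovations of the attacked agents. When $\sigma=\mathbf 1_A$ and $\delta>\tau_1-\tau_2$, Theorem 1 shows that (1) attains this bound at all agents simultaneously.*

## IV. Proof of Theorem 1

We first check that the sandpile is well defined.

**Lemma 1.** *Each round (2) has a unique solution, and some agent $n_0\in H$ absorbs in round 0.*

*Proof.* Write $f=u^{(j-1)}$, and let $\bar L^\dagger$ be the pseudoinverse. Minimize $\frac12(f-s)^\top\bar L^\dagger(f-s)$ over $s\in\prod_nK_n^{(j)}$ with $\mathbf 1^\top s=\mathbf 1^\top f$. The objective is strongly convex on this polyhedron. Its optimality conditions are exactly (2), with $u^{(j)}=\bar L^\dagger(f-s)+a\mathbf 1$ for a multiplier $a$. So if the polyhedron is nonempty, a solution exists, $s^{(j)}$ is unique, and $u^{(j)}$ is unique up to $a$.

In round 0 the polyhedron is nonempty because $|\sum_n\sigma_n|<|H|$. The same inequality gives $n_0\in H$ with $|s_{n_0}^{(0)}|<1$. In later rounds $K_{n_0}^{(j)}=\mathbb R$, so the polyhedron is again nonempty. In every round $u_{n_0}^{(j)}=0$, which determines $a$. □

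Translate so that $w^*=0$. Negating all estimates and data preserves (1) and the type of each agent. We refer to this as *symmetry*. The letters $c,C$ denote positive deterministic constants that may change from line to line. *Eventually* means a.s. for all sufficiently large times.

We work on windows $W_T=\{T,\dots,4T\}$, and write $\alpha,\beta,\gamma,\mu,\nu$ for the values at time $T$. These are comparable to the values throughout $W_T$. Note that

$$\beta\nu^2=\alpha^2\log T,\qquad \alpha=o(\nu),\qquad \beta\nu=\alpha\sqrt{\beta\log T}=o(\alpha).$$

Also, $\sqrt{\beta\log T}=o(\mu^j)$ if $j$ is early, and $\mu^j=O(\sqrt\beta)$ otherwise.

Call a family $(D_t)_{t\in W_T}$, which may depend on $T$, a *noise array* if eventually

$$\Big|\sum_{t\in I}D_t\Big|\le C\alpha\sqrt{|I|\log T}\quad\text{for all intervals }I\subseteq W_T.\tag{5}$$

**Lemma 2.** *(i) Martingale differences with $|D_t|\le C\alpha$ form a noise array.*

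*(ii) For a noise array, the following holds eventually. If $a>0$, $b\in\mathbb R$, $t_0<t_1$ lie in $W_T$, and $R_{t+1}\le\max\{b,R_t-a+D_t\}$ for $t_0\le t<t_1$, then*

$$R_{t_1}\le\max\Big\{b,\ R_{t_0}-\frac a2(t_1-t_0)\Big\}+\frac{C\alpha^2\log T}{a}.\tag{6}$$

*Proof.* For a large enough constant in (5), Azuma's inequality bounds the failure probability of each interval by $2T^{-4}$. There are $O(T^2)$ intervals, so the Borel–Cantelli lemma gives (i). For (ii), unroll the recursion and use $C\alpha\sqrt{\ell\log T}\le a\ell/2+C^2\alpha^2\log T/(2a)$ for each interval length $\ell$. □

We next remove the loss in the exponent from the consensus estimate in [1, Lemma 1].

**Lemma 3.** *Eventually $\|\widehat x^t\|\le C\gamma_t$, and hence $\|x^{t+1}-x^t\|\le C\alpha_t$.*

*Proof.* Let $R_t=\|\widehat x^t\|$ and $e=\widehat x^t/R_t$, with $e=0$ if $R_t=0$. The spectrum of $L_t$ lies in $[0,N]$. Once $N\beta_t\le1$, we therefore have

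$$R_{t+1}\le R_t-\tfrac12\beta_tR_t\,e^\top L_te+\sqrt N\alpha_t.$$

Put $M=2(\sqrt N+1)/\lambda_2(\bar L)$ and $D_t=-\frac M2\alpha_t\,e^\top(L_t-\bar L)e$. If $R_t\ge M\gamma_t$, then $R_{t+1}\le R_t-\alpha_t+D_t$. Otherwise $R_{t+1}\le C\gamma$. Eventually $R_T\le1$, and $T\alpha\to\infty$. Thus (6), with $a=\alpha_{4T}$, gives $R_t\le C\gamma+C\alpha\log T\le C\gamma$ for $2T\le t\le4T$. □

We now build a deterministic approximate solution from the sandpile. Define

$$\gamma_t^{(0)}=\gamma_t,\qquad\gamma_t^{(j+1)}=(\gamma_t^{(j)}-\gamma_{t+1}^{(j)})/\beta_t.$$

By induction, $\gamma_t^{(j)}=(t+1)^{-\kappa_j}\varphi_j(1/(t+1))$, where $\varphi_j$ is analytic at $0$ and $\varphi_{j+1}(0)=\kappa_j\varphi_j(0)/\beta_0$. Hence $\gamma_t^{(j)}\sim\gamma_t\mu_t^j\prod_{i<j}\kappa_i$. Fix an integer $J\ge1/(1-\tau_2)$ and put

$$X^t=\sum_{j=0}^J\gamma_t^{(j)}u^{(j)},\qquad S^t=\sum_{j=0}^J\frac{\gamma_t^{(j)}}{\gamma_t}s^{(j)},\qquad y^t=x^t-X^t.$$

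Let $g_n^t=\operatorname{sign}(x_n^t-w_n^t)$ for $n\in H$, and $g_n^t=0$ otherwise. Note that $S_n^t=0$ for $n\notin H$.

**Lemma 4.** *Let $n\in H$ and let $t$ be large. If $n$ absorbs in a round $j\le J$, then $X_n^t=0$ and $1-|S_n^t|\asymp\mu_t^j$. Otherwise $S_n^t=s_n^{(0)}\in\{-1,1\}$ and $S_n^tX_n^t\ge0$.*

*Moreover, eventually $\|y^{t+1}-y^t\|\le C\alpha_t$ and*

$$y^{t+1}-y^t=-\beta_t\bar Ly^t-\alpha_t(g^t-S^t)+\xi^t,\tag{7}$$

*where $\xi^t=-\beta_t(L_t-\bar L)x^t+\beta_t\gamma_t^{(J+1)}u^{(J)}$. For any $\mathcal F_t$-measurable vectors $e^t$ of norm at most one, possibly depending on $T$, the family $(e^t)^\top\xi^t$ is a noise array.*

*Proof.* The first claim is immediate if $|s_n^{(0)}|<1$. By symmetry, suppose $s_n^{(0)}=1$. If $n$ topples in round 0, then $u_n^{(0)}>0$ and all later $s_n^{(j)}$ vanish. Otherwise its capacity becomes $(-\infty,0]$, and stays so while $u_n^{(j)}=s_n^{(j)}=0$. At the first round $j\ge1$ where this fails, if there is one, there are two possibilities:

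- $u_n^{(j)}>0$, and $s_n^{(i)}=0$ for all $i\ge1$;
- $s_n^{(j)}<0$, and $u_n^{(i)}=0$ for all $i\ge0$.

The claim follows because $\gamma_t^{(j+1)}=o(\gamma_t^{(j)})$.

Since $x^t\to0$, eventually $\operatorname{sign}(x_n^t-w_n^t)=-\sigma_n$ for $n\notin H$. Thus (1) and (2) give, respectively,

$$x^{t+1}-x^t=-\beta_tL_tx^t-\alpha_t(g^t-\sigma),$$
$$X^{t+1}-X^t=-\beta_t\bar LX^t-\alpha_t(S^t-\sigma)-\beta_t\gamma_t^{(J+1)}u^{(J)}.$$

Both increments are $O(\alpha_t)$, and their difference is (7).

The second term of $\xi^t$ is deterministic and $O(\alpha_t/t)$, so it satisfies (5). Multiply the first term by the indicator of $\{\|\widehat x^t\|\le C\gamma_t\}$, which eventually equals one by Lemma 3. It then becomes a martingale difference bounded by $C\alpha$, and Lemma 2(i) applies. □

The main estimate is one-sided, which lets it prove both (a) and (d).

**Lemma 5.** *Let $\eta=\eta_T\to0$ be deterministic, of either sign. Suppose that eventually $w_m^t\le\eta$ for all $m\in H$ and $t\in W_T$. Then eventually:*

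*(i) $\max_ny_n^t\le\eta+C\nu$ for $2T\le t\le4T$.*

*(ii) If $n$ absorbs in an early round $j$, then $x_n^t\le\eta+C\alpha\mu^{-j}\log T$ for $3T\le t\le4T$.*

*Proof.* (i) Let $h$ be the componentwise positive part of $y^t-\eta\mathbf 1$. Put $R_t=\|h\|$, $e=h/R_t$ (zero if $R_t=0$), and $D_t=e^\top\xi^t$.

If $n\in H$ and $e_n>0$, then $x_n^t-w_n^t>X_n^t$. When $X_n^t\ge0$, this gives $g_n^t=1$. When $X_n^t<0$, Lemma 4 gives $S_n^t=-1$. In both cases $g_n^t\ge S_n^t$, and for $n=n_0$ the difference is at least $c$. Hence $e^\top(g^t-S^t)\ge ce_{n_0}^2$. Also,

$$h^\top\bar Ly^t=\sum_{m<n}p_{mn}(h_m-h_n)(y_m^t-y_n^t)\ge h^\top\bar Lh.$$

The form $e^\top\bar Le+e_{n_0}^2$ is positive definite by Assumption 3. For $R_t\ge\nu$, (7) therefore yields

$$\begin{aligned}R_{t+1}&\le\|h+y^{t+1}-y^t\|\le R_t+e^\top(y^{t+1}-y^t)+C\alpha^2/\nu\\&\le R_t-c\min\{\beta R_t,\alpha\}+C\alpha^2/\nu+D_t\\&\le R_t-2c_0\min\{\beta R_t,\alpha\}+D_t,\end{aligned}$$

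with a fixed $c_0>0$. The last step uses $\min\{\beta R_t,\alpha\}\ge\beta\nu=\alpha^2\log T/\nu$.

Define a barrier by $B_T=1$ and $B_{t+1}=B_t-c_0\min\{\beta B_t,\alpha\}$. It falls below $\gamma$ within $O(1/\alpha)=o(T)$ steps, and then contracts by the factor $1-c_0\beta$ at each step. So it stays positive, and $B_t\le\nu$ for $t\ge2T$.

Let $Q_t=R_t-B_t$. If $Q_t\ge\nu$, then $R_t\ge\max\{B_t,\nu\}$, and so $Q_{t+1}\le Q_t-c_0\beta\nu+D_t$. Otherwise $Q_{t+1}\le\nu+C\alpha\le2\nu$. Eventually $Q_T\le0$. Thus (6) gives

$$Q_t\le2\nu+C\alpha^2\log T/(\beta\nu)\le C\nu,$$

which proves (i).

(ii) Here $y_n^t=x_n^t$. Let $2T\le t\le4T$. If $x_n^t>\eta$, then $g_n^t=1$, and (i) gives

$$-(\bar Ly^t)_n=\sum_mp_{nm}(y_m^t-y_n^t)\le C\nu.$$

Since $\beta\nu=o(\alpha\mu^j)$, Lemma 4 shows that

$$x_n^{t+1}\le x_n^t-c\alpha\mu^j+\xi_n^t\qquad\text{whenever }x_n^t>\eta.\tag{8}$$

If $x_n^t\le\eta$, then $x_n^{t+1}\le\eta+C\alpha$. Apply (6) from $t_0=2T$ with $a=c\alpha\mu^j$, noting that $x_n^{2T}\le\eta+C\nu$ and $\nu=o(aT)$. □

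Assumption 2 permits the choice $\eta=T^{-\delta}$. By Lemma 5(i) and symmetry, eventually

$$\|y^t\|\le C(\nu_t+t^{-\delta}).\tag{9}$$

In particular, if $\delta>\tau_1-\tau_2$, then eventually

$$\|x^t/\gamma_t-u^{(0)}\|\le t^{-c}.\tag{10}$$

We turn to the lower bounds caused by link failures.

**Lemma 6.** *Let Assumption 4 hold and $\delta>\tau_1-\tau_2/2$. If $n$ is critical, or absorbs in an early round $j\ge1$, then $\limsup_t|x_n^t|/\rho_{n,t}>0$ a.s.*

*Proof.* Either $n\notin H$, or $n\in H$ and $|s_n^{(0)}|=1$. In the latter case, assume $s_n^{(0)}=1$ by symmetry. In both cases $|(\bar Lu^{(0)})_n|=1$, whereas $(L_tu^{(0)})_n=0$ when $n$ is isolated. Hence the bounded, centered, i.i.d. variables

$$Z_t=-((L_t-\bar L)u^{(0)})_n$$

have a standard deviation $\omega>0$.

Put $\zeta=\alpha\log T/\rho_{n,T}$. It equals $\sqrt{\beta\log T}$ for a critical agent and $\mu^j$ otherwise, so $\zeta\ge\sqrt{\beta\log T}$ for large $T$. On $W_T$, Lemma 4 gives $g_n^t-S_n^t\le C\zeta$, and (9) gives $\beta_t|(\bar Ly^t)_n|\le C\alpha\zeta$.

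Fix $\epsilon\in(0,1)$ and let $\ell=\lceil\epsilon^2\zeta^{-2}\log T\rceil$. For large $T$ we have $T^{c_1}\le\ell\le1+1/\beta$, where $c_1>0$ does not depend on $\epsilon$. By (10), eventually $\|\beta_tx^t-\alpha u^{(0)}\|\le\alpha T^{-c}$ for $T\le t<T+\ell$. Apply Lemma 2(i) to

$$T^c\big((L_t-\bar L)(\beta_tx^t-\alpha u^{(0)})\big)_n,$$

multiplied by the indicator of that inequality at time $t$. This shows that the sum of $\xi_n^t-\alpha Z_t$ over these times is $o(\alpha\sqrt{\ell\log T})$. Summing (7) now gives

$$y_n^{T+\ell}-y_n^T\ge\alpha\sum_{t=T}^{T+\ell-1}Z_t-C\alpha\zeta\ell-o(\alpha\sqrt{\ell\log T}),\tag{11}$$

with $C$ independent of $\epsilon$.

Choose an integer $q>1/(1-\tau_2)$, and $\chi>0$ with $\chi^2<\min\{1/q,c_1/2\}$. Along $T=i^q$, the blocks $[T,T+\ell)$ are disjoint for large $i$. The standard Gaussian tail at $z$ exceeds $e^{-z^2}$ for large $z$. So, for large $i$, the Berry–Esseen theorem gives

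$$\mathbb P\Big(\sum_{t=T}^{T+\ell-1}Z_t\ge\chi\omega\sqrt{\ell\log T}\Big)\ge T^{-\chi^2}-CT^{-c_1/2}\ge\frac1i.$$

By the second Borel–Cantelli lemma and (11), a.s. for infinitely many $T$,

$$y_n^{T+\ell}-y_n^T\ge(\chi\omega\epsilon/2-2C\epsilon^2)\rho_{n,T}.$$

The coefficient is positive for small $\epsilon$. Moreover, $\rho_{n,T+\ell}\sim\rho_{n,T}$. Finally, $X_n^t=0$ for an absorbing agent, and $X_n^t=O(\gamma_t\sqrt{\beta_t})=o(\nu_t)$ for a critical one. The lemma follows. □

It remains to decide when the logarithm is present in round 0.

**Lemma 7.** *Let $n$ absorb in round 0, and let $\delta\ge\tau_1$. The following hold a.s.*

*(i) If $n$ is not sheltered, then $\limsup_t|x_n^t|/(\alpha_t\log t)>0$.*

*(ii) If $n$ is sheltered, then $x_n^t=O(\alpha_t)$. If also Assumption 4 holds and only finitely many ties occur at $n$, then $\limsup_t|x_n^t|/\alpha_t\ge1/2$.*

*Proof.* By (10),

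$$x_n^{t+1}-x_n^t=-\alpha_t\big(g_n^t+(L_tu^{(0)})_n+O(t^{-c})\big).\tag{12}$$

(i) Some Laplacian $L$ of positive probability has $|(Lu^{(0)})_n|>1$. For small $c_2>0$, it occurs at all $\lfloor c_2\log T\rfloor$ times starting from $T=i^2$ with probability at least $1/i$. These blocks are disjoint for large $i$, so this happens infinitely often. By (12), $x_n^t$ moves by at least $c\alpha\log T$ across each such late block.

(ii) Take $\eta=T^{-\delta}=O(\alpha)$. Suppose that $x_n^t>\eta$ at $\ell+1$ consecutive times in $[3T,4T]$. Lemma 5(ii), (8) and (5) imply

$$0<C\alpha\log T-c\alpha\ell+C\alpha\sqrt{\ell\log T},$$

so $\ell\le C\log T$. Hence, for $7T/2\le t\le4T$, the last time up to $t$ with $x_n\le\eta$ lies at most $C\log T$ steps back. The first step from there adds at most $C\alpha$. Each later step has $g_n=1$, and by (12) adds at most $C\alpha T^{-c}$. Thus $x_n^t\le C\alpha$, and symmetry bounds $-x_n^t$.

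Under Assumption 4, agent $n$ is isolated infinitely often. At such times $|x_n^{t+1}-x_n^t|=\alpha_t$ unless there is a tie. □

*Proof of Theorem 1.* If $n$ topples in an early round $j$, then $X_n^t/\rho_{n,t}\to u_n^{(j)}\prod_{i<j}\kappa_i$ and $\nu_t=o(\rho_{n,t})$. If $n$ is critical, then $X_n^t=o(\nu_t)$. So (9) proves (b), and proves (a) for these agents.

For agents that absorb early and are not sheltered, (a) follows from Lemma 5(ii) with $\eta=T^{-\delta}$, and symmetry. The same argument covers sheltered agents when $\delta<\tau_1$, since then $\alpha_t\log t=o(t^{-\delta})$. Lemma 7(ii) covers them when $\delta\ge\tau_1$. Part (c) follows from (a) and Lemmas 6 and 7.

For (d), apply Lemma 5 with $\eta=-(4T+1)^{-\delta'}$. Together with the bounds on $X_n^t$, it gives $x_n^t\le\eta+CT^{-\theta_n}\log T\le\eta/2$ eventually, for $3T\le t\le4T$.

For the last assertion, (a) gives every $\tau<\min\{\delta,\theta_n\}$. If $\delta<\theta_n$, then (d) excludes every $\tau>\delta$. To exclude $\tau>\theta_n$, let the $w_m^t-w_m^*$ be uniform on $[-2^{-t},2^{-t}]$, independent of each other, of the graphs and of $x^0$. These iterates satisfy Assumption 2 with every exponent and a.s. produce no ties, so (b) or (c) applies. □

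## V. Proofs of Theorems 2 and 3

Both proofs use the least action principle [6], which we prove in the signed form needed here.

**Lemma 8.** *Let $|A|<N/2$, let $\sigma$ vanish outside $A$, and let $u$ be its round 0 odometer. If $v\ge0$ and $\bar Lv\ge\mathbf 1_A-\mathbf 1_{A^c}$ componentwise, then $|u_n|\le v_n$ for all $n$.*

*Proof.* Suppose that $u-v$ has a positive maximum, attained at $n$. Then $u_n>0$. By (2), $(\bar Lu)_n=-1$ if $n\in H$, and $(\bar Lu)_n\le1$ otherwise. Since $A^c\subseteq H$, we get $(\bar L(u-v))_n\le0$. So every $m$ with $p_{nm}>0$ is also a maximizer. By connectivity all agents are maximizers, contradicting $u_{n_0}=0$. Thus $u\le v$, and symmetry gives $-u\le v$. □

*Proof of Theorem 2.* (a) In some coordinate $\sigma\ne0$. There $(\bar Lu^{(0)})_n=\sigma_n\neq0$ for some $n$, so $u^{(0)}\ne0$. Apply (10) in every coordinate.

(b) At a negative minimum of $u^+$ we would have $(\bar Lu^+)_n\le0$, whereas (2) would give $(\bar Lu^+)_n=1$. Hence $u^+\ge0$. For $n\notin A$, either $u_n^+>0$ and $s_n^+=1$, or $u_n^+=0$ and $s_n^+=\sum_mp_{nm}u_m^+\ge0$. Since $\sum_ns_n^+=k$, the set

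$$F=\{n\notin A:s_n^+<1\}$$

has at least $N-2k$ elements.

Let $(u,s)$ be the round 0 solution in any coordinate of any attack on $A$. Lemma 8 with $v=u^+$ gives $|u_m|\le u_m^+$ for all $m$. For $n\in F$ we obtain $u_n=0$ and

$$|s_n|=\Big|\sum_mp_{nm}u_m\Big|\le s_n^+<1.$$

So $n$ absorbs in round 0, and Theorem 1(a) gives the rate. □

*Proof of Theorem 3.* Let $\Gamma_T=\sum_{t\le T}\alpha_t$ and

$$v^T=\frac1{\Gamma_T}\sum_{t\le T}\beta_t\Big(x^t-\mathbf 1\min_mx_m^t\Big).$$

These vectors are nonnegative and a.s. bounded. Summing (4) gives

$$\bar Lv^T=-\frac1{\Gamma_T}\sum_{t\le T}\alpha_t\psi^t-\frac{x^{T+1}-x^0}{\Gamma_T}-\frac1{\Gamma_T}\sum_{t\le T}\beta_t(L_t-\bar L)x^t.$$

The second term tends to zero. In the third, insert the indicator of $\{\|\widehat x^t\|\le M\alpha_t/\beta_t\}$ for an integer $M$. The summands become martingale differences bounded by $CM\alpha_t$. Since $\sum_t\alpha_t^2/\Gamma_t^2<\infty$, the martingale strong law shows that the truncated term tends to zero. On almost every path some $M$ makes all the indicators one, so the third term tends to zero as well.

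Hence every limit point $v$ of $v^T$ satisfies $v\ge0$ and $\bar Lv\ge\mathbf 1_A-\mathbf 1_{A^c}$. Lemma 8 gives $v\ge u^+$. Finally, $v_n^T$ is the average of $(\beta_t/\alpha_t)(x_n^t-\min_mx_m^t)$ with weights $\alpha_t$, whose sum diverges. Its limit points are therefore at most the limit superior of that sequence. □

## VI. Examples

In both examples links are present independently with probabilities in $(0,1)$, so Assumption 4 holds.

**Example 1 (the bound $2k$ is attained).** Take the path $1,\dots,N$ with $N>2k\ge2$, where link $(i,i+1)$ has probability $p_i$. Give agents $1,\dots,k$ positive perturbations. Substitution in (2) shows that

$$u_n^{(0)}=\sum_{i=n}^{2k-1}\frac{\min\{i,2k-i\}}{p_i},\qquad s^{(0)}=\mathbf 1_{\{k+1,\dots,2k\}}.$$

Agents $n<2k$ topple in round 0, and agents $n>2k$ absorb in round 0. Agent $2k$ enters round 1 with capacity $(-\infty,0]$. Summing the round 1 equations over $n\le2k$ gives

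$$p_{2k}u_{2k}^{(1)}=\sum_nu_n^{(0)}-s_{2k}^{(1)}>0,$$

so it topples in round 1. For every choice of the $p_i$,

$$\theta_n=\begin{cases}\tau_1-\tau_2,&n<2k,\\ \min\{\tau_1-\tau_2/2,\ \tau_1+1-2\tau_2\},&n=2k,\\ \tau_1,&n>2k.\end{cases}$$

Exactly $2k$ agents have $\theta_n<\tau_1$.

**Example 2 (every exponent occurs).** Fix $j\ge1$. We use a cancellation of power sums from the Prouhet–Tarry–Escott problem [11]. Let $R(z)$ be $1$ or $1-2z$, and write

$$-(1-z)^jR(z)=\sum_{i\ge0}q_iz^i.$$

Build a star with an unattacked center $o$. For each $i\ge1$, attach $|q_i|$ attacked leaves with sign $\operatorname{sign}(q_i)$ and link probability $1/(2i)$. Add unattacked leaves with link probability $1/2$ until the attacked agents are a strict minority.

Put $M_r=\sum_{i\ge1}q_i(2i)^r$. Since $q_0=-1$ and the polynomial has a zero of order exactly $j$ at $1$,

$$M_0=1,\qquad M_r=0\ \ (1\le r<j),\qquad M_j=(-1)^{j+1}2^jj!\,R(1).$$

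In each round $r<j$, (2) is solved by $u^{(r)}=\operatorname{sign}(q_i)(2i)^{r+1}$ at attacked leaves of index $i$, by $s_o^{(r)}=M_r$, and by zero in all other entries. So the center enters round $j$ with capacity $(-\infty,0]$, having neither toppled nor absorbed.

If $M_j<0$, the same formulas solve round $j$, and the center absorbs. If $M_j>0$, then $u_o^{(j)}=0$ would force $s_o^{(j)}=M_j$ outside its capacity, so the center topples. The two choices of $R$ give both signs. Taking $j$ early gives the exponents $\kappa_j$ and $\tau_1-j(1-\tau_2)$, and taking $j$ not early gives $\tau_1-\tau_2/2$. With Example 1, this realizes every exponent in the table.

## VII. Conclusion

When every agent is isolated with positive probability, an iterated sandpile determines the exact convergence exponent of each agent running the algorithm of [1]. Under any nonzero attack, the exponent proved in [1] is sharp for the network as a whole. If $k<N/2$ agents are attacked and $\delta>\tau_1-\tau_2$, it is strictly improved, to $\min\{\delta,\tau_1\}$, at all but at most $2k$ agents. We have not determined the values of the limits superior in Theorem 1(c). For static networks, our upper bounds and the limits in Theorem 1(b) remain valid, but we do not determine the exact rates of the remaining agents.
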